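\documentclass[a4paper,11pt]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Simultaneously Fair Allocation by Passing Items Around a Circle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $n$ agents evaluate indivisible items in $\ell$ dimensions, with
additive, nonnegative integer values. An allocation is \emph{strong sEF$c$} if
the envy of any agent toward any other disappears, in all dimensions at once,
when a single set of at most $c$ items is removed from the envied bundle.
Kawase, Roy, and Sanpui proved that a strong sEF$(n^2\ell^2)$ allocation exists
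and can be found in polynomial time. We give a short proof of their theorem
that uses neither linear programming nor the rounding of shared items. The
agents pass items around a circle, and fairness follows because each item
visits all agents equally often, up to one visit. The proof also improves the
bound: it finds a strong sEF$((n+1)\ell)$ allocation in deterministic
polynomial time. If polynomial time is not required, it gives $c=n\ell$.
\end{abstract}

\section{Introduction}

Envy-freeness asks that no agent prefer the bundle of another agent to her own.
Indivisible items can make this impossible, so one usually settles for
\emph{envy-freeness up to $c$ items (EF$c$)}, which lets an agent disregard $c$
items of the bundle she envies. When each agent measures goods on a single
scale, $c=1$ is enough~\cite{LMMS}.

An agent may, however, care about several attributes that cannot be traded
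against one another, such as the memory and the bandwidth of a set of servers.
Extending a model of Bu et al.~\cite{Bu}, Kawase, Roy, and Sanpui~\cite{KRS}
studied $n$ agents with $\ell$-dimensional additive valuations. They
distinguished \emph{weak sEF$c$}, where the disregarded items may vary with the
dimension, from \emph{strong sEF$c$}, where they may not. Their main existence
theorem \cite[Theorem~9]{KRS} states that, however many items there are, a
strong sEF$c$ allocation exists and is computable in polynomial time whenever
$c\ge n^2\ell^2$.

Their proof first pre-assigns $(n-1)^2\ell$ items for every agent and
dimension. It then computes an extreme point of the polytope of envy-free
fractional allocations of the other items, and bounds the number of shared
items by counting tight constraints. Finally, it spreads the shared items
evenly and charges the rounding loss to the pre-assigned items. Most of this
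work is caused by sharing: an agent may rely on a fraction of a valuable item
that ends up with someone else. This suggests the following question:
\begin{quote}
\emph{Can the bundles be balanced in all dimensions without ever sharing an
item?}
\end{quote}

\subsection{Our Results}

We show that they can. Throughout, valuations are additive and take nonnegative
integer values.

Each item has one holder at a time, who counts it with a weight between $0$ and
$1$. An item of weight $0$ can leave at no cost, so it is passed to the next
agent around a circle, who receives it with a small fixed weight. Each item
visits all agents almost equally often, so the weighted bundles stay almost
equal. The only other ingredient is that any $d+1$ vectors in $\mathbb{R}^d$
are linearly dependent, which keeps the number of fractional weights small
(Lemma~\ref{lem:pass}).

One favorite item per agent and dimension covers the remaining imbalance. This
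gives a strong sEF$((n+1)\ell)$ allocation in deterministic polynomial time
(Theorem~\ref{thm:main}), and hence the full statement of
\cite[Theorem~9]{KRS}. The argument has no envy constraints, no linear
programming solver, no redistribution of items, and no rounding loss. The
favorite items are needed only for the running time: the lemma alone shows that
a strong sEF$(n\ell)$ allocation exists (Theorem~\ref{thm:exist}).

\subsection{Related Work}

For two agents, Kawase et al.~\cite{KRS} have separate polynomial-time
algorithms with $c=2\ell-1$, and with $c=\ell$ for identical valuations. We do
not improve these. They also show that $c\ge\lceil\ell/2\rceil$ is necessary
for two agents.

Weak sEF$c$ is the same as EF$c$ for $n$ groups of $\ell$ members each.
Manurangsi and Suksompong~\cite{MS} obtained $c=O(\sqrt{n\ell})$ for this notion
from multicolor discrepancy theory. Taking the union of the removed sets over
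all dimensions gives strong sEF$c$ with $c=O(n^{1/2}\ell^{3/2})$. That bound
rests on much deeper tools. It is better than ours when $n$ is much larger than
$\ell$, and worse when $\ell$ is much larger than $n$. A lower bound of Dupr\'e
la Tour~\cite{Dupre} shows that $c$ must grow with $n$ already for $\ell=2$.
G\"olz and Yaghoubizade~\cite{GY} obtained proportionality guarantees for groups
by iterative rounding.

Several ideas in our proof come from earlier work. Pre-assigning favorite items
is taken from~\cite{KRS}, although we need one item where they need
$(n-1)^2\ell$. Shifting weights along a linear dependence is the classical step
in the proofs of Carath\'eodory's theorem and the Beck--Fiala
theorem~\cite{BF}; Goldberg et al.~\cite{GHIMS} used it for consensus division
of items. Disjoint sets with equal weighted sums are the subject of Tverberg's
theorem~\cite{Tverberg}. Exchanging a point whose coefficient is zero is the
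key move in B\'ar\'any's proof of the colorful Carath\'eodory
theorem~\cite{Barany} and in Roudneff's proof of Tverberg's
theorem~\cite{Roudneff}. Those proofs choose the exchange so as to decrease a
distance, whereas we follow a fixed cyclic order, in the spirit of rotor
walks~\cite{HP}. A recent preprint~\cite{ExactTverberg} announces
polynomial-time algorithms for both of these geometric problems. Our proof
invokes none of the results above.

\section{Preliminaries}

We use the model and notation of~\cite{KRS}. An instance consists of a set
$N=\{1,\dots,n\}$ of agents, a set $M$ of $m\ge1$ items, a set
$L=\{1,\dots,\ell\}$ of dimensions, and a valuation
$v_i\colon M\to\mathbb{Z}_+^\ell$ for each $i\in N$. For any vector-valued
function $w$ on items, we write $w(S)=\sum_{g\in S}w(g)$. Vectors are compared
coordinate by coordinate. An \emph{allocation} is a partition
$(A_1,\dots,A_n)$ of $M$ into possibly empty bundles, where agent $i$ receives
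$A_i$.

\begin{definition}[strong sEF$c$~\cite{KRS}]
An allocation is \emph{strong simultaneously envy-free up to $c$ goods} if, for
all distinct $i,i'\in N$, some $X\subseteq A_{i'}$ with $|X|\le c$ satisfies
$v_i(A_{i'}\setminus X)\le v_i(A_i)$.
\end{definition}

\section{Existence and Computability}

We begin with the passing procedure, Algorithm~\ref{alg:pass}. It takes a set
$R$ of items, a vector $w(g)\in\mathbb{Z}_+^d$ for each $g\in R$, and a positive
integer $q$. The agents sit in the cyclic order $1,2,\dots,n,1$. Agent $i$
holds a bundle $B_i$, and each item $g$ has a weight $x_g\in[0,1]$. At any
moment,
\[
F_i=\{g\in B_i : 0<x_g<1\}
\]
denotes the set of items of agent $i$ whose weight is fractional.

\begin{algorithm}[ht]
\caption{Passing items around a circle}\label{alg:pass}
Give all items of $R$ to agent $n$, each with weight $0$\;
\While{some $g\in R$ has $x_g=0$}{
  \textbf{Pass:} move $g$ from its holder to the next agent, say $i$, and set
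  $x_g\leftarrow 1/q$\;
  \If{$\sum_{h\in F_i}\lambda_h w(h)=0$ for some nonzero
      $\lambda\in\mathbb{Q}^{F_i}$}{
    Negate $\lambda$ if necessary, so that $\sum_{h\in F_i}\lambda_h\ge0$\;
    \textbf{Shift:} add $t\lambda$ to the weights on $F_i$, with the largest
    $t$ that keeps them in $[0,1]$\;
  }
}
\end{algorithm}

\begin{lemma}\label{lem:pass}
In time polynomial in $n$, $q$, and the input size, Algorithm~\ref{alg:pass}
finds a partition $(B_1,\dots,B_n)$ of $R$ and sets $F_i\subseteq B_i$ with
$|F_i|\le d$ such that
\[
w(B_{i'}\setminus F_{i'})\le w(B_i)+w(R)/q\qquad\text{for all } i,i'\in N.
\]
\end{lemma}

\begin{proof}
\textbf{Termination.}
A pass raises the total weight by $1/q$, and a shift does not lower it. The
total weight is at most $|R|$, so there are at most $q|R|$ iterations.

\medskip\noindent\textbf{Few fractional weights.}
After each iteration, the family $(w(h))_{h\in F_i}$ is linearly independent
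for every $i$, and so $|F_i|\le d$. Indeed, these families start empty, and a
pass adds at most one vector to one of them. If this creates a dependence
$\lambda$, it is unique up to scaling. The shift destroys it, because some item
$h$ with $\lambda_h\ne0$ reaches weight $0$ or $1$ and leaves $F_i$.

\medskip\noindent\textbf{Balance.}
Let $y_i=\sum_{g\in B_i}x_gw(g)$. This vector is unchanged by a shift, and also
by the departure of an item, whose weight is then $0$. The arrival of $g$ adds
$w(g)/q$. Hence, if $g$ has been passed to agent $i$ exactly $p_{ig}$ times,
\begin{equation}\label{eq:visits}
y_i=\frac1q\sum_{g\in R}p_{ig}\,w(g).
\end{equation}
Items travel in cyclic order, so $p_{i'g}\le p_{ig}+1$ for all $i,i',g$. At
termination no weight is $0$, so every item of $B_{i'}\setminus F_{i'}$ has
weight $1$. Since $w\ge0$,
\[
w(B_{i'}\setminus F_{i'})\le y_{i'}\le y_i+w(R)/q\le w(B_i)+w(R)/q.
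\]

\noindent\textbf{Running time.}
An iteration needs one Gaussian elimination on at most $d+1$ input vectors to
find $\lambda$, and a minimum of at most $d+1$ ratios to find $t$. After each
iteration, by independence, the weights on $F_i$ are the unique solution of the
linear system
$\sum_{g\in F_i}x_gw(g)=y_i-w(\{g\in B_i: x_g=1\})$.
By \eqref{eq:visits} and Cramer's rule, they have polynomial bit length.
\end{proof}

For $q=m$, each coordinate of the error $w(R)/q$ is at most the value of a
single item. The main theorem follows.

\begin{theorem}\label{thm:main}
Every instance has a strong sEF$((n+1)\ell)$ allocation, and a deterministic
polynomial-time algorithm finds one. In particular, the same holds for strong
sEF$c$ whenever $c\ge n^2\ell^2$.
\end{theorem}

\begin{proof}
For each $i\in N$ and $k\in L$ in turn, agent $i$ takes a remaining item that
she values most in dimension $k$, if any item remains. Let $Z_i$ be the set of
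at most $\ell$ items she takes, and let $R$ be the set of items nobody takes. No
item of $R$ is worth more to her in dimension $k$ than her pick for $k$. Hence
$v_i(R)/m\le v_i(Z_i)$, which is also true when $R$ is empty.

Apply Lemma~\ref{lem:pass} to $R$ with $w(g)=(v_1(g),\dots,v_n(g))$, $d=n\ell$,
and $q=m$, and set $A_i=B_i\cup Z_i$. For any $i,i'\in N$, the set
$X=F_{i'}\cup Z_{i'}\subseteq A_{i'}$ has at most $(n+1)\ell$ items, and
\[
v_i(A_{i'}\setminus X)=v_i(B_{i'}\setminus F_{i'})
\le v_i(B_i)+v_i(R)/m\le v_i(B_i)+v_i(Z_i)=v_i(A_i).
\]
Finally, $(n+1)\ell\le n^2\ell^2$ for $n\ge2$, and the fairness condition is
vacuous for $n=1$.
\end{proof}

If we give up polynomial running time, a larger $q$ makes the pre-assignment
unnecessary.

\begin{theorem}\label{thm:exist}
Every instance has a strong sEF$(n\ell)$ allocation.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:pass} with $R=M$, the same $w$, and $q$ larger than every
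coordinate of $w(M)$. Each coordinate of $w(B_{i'}\setminus F_{i'})-w(B_i)$ is
then an integer less than $1$, and thus at most $0$. So $(B_1,\dots,B_n)$ is
strong sEF$(n\ell)$, with $X=F_{i'}$.
\end{proof}

\begin{remark}
If all agents have the same valuation, we may take $w=v_1$ and $d=\ell$. The
bounds in Theorems~\ref{thm:main} and~\ref{thm:exist} then become $2\ell$ and
$\ell$, respectively, for any number of agents.
\end{remark}

\section{Conclusion}

Passing items of weight zero around a circle proves the theorem of Kawase, Roy,
and Sanpui by counting visits, and lowers their bound from $n^2\ell^2$ to
$(n+1)\ell$.

For each fixed $n\ge2$, linear growth in $\ell$ is best possible. To see this,
take the instance of \cite[Theorem~6]{KRS}, in which all agents value $\ell$
items by the $\ell$ unit vectors. Some agent receives at least
$\lceil\ell/n\rceil$ items, and any other agent envies her until all of them
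are removed. We leave open the optimal value of $c$ when $n$ and $\ell$ grow
together.

\end{document}
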